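# Hybrid Feedback for Global Pose Tracking of a Rigid Body in a Bounded Navier–Stokes Fluid

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fully actuated rigid body of arbitrary smooth shape moves in a smooth bounded container filled with a viscous incompressible fluid. We study the coupled three-dimensional Navier–Stokes system under a hybrid feedback that has one auxiliary scalar variable and measures only the pose and velocity of the body. The results hold for every positive viscosity, every finite-energy initial flow, every initial pose from which the reference is reachable without collision, and every Leray–Hopf weak solution. The body stays away from the wall. For a constant reference and any positive constant gains, the pose and the flow converge globally, with a semi-global exponential rate. For a reference with bounded velocity and acceleration that stays away from the wall, and for sufficiently large gains, the pose error is eventually $O(1/k)$, where $k$ is the overall gain. The kinetic energy and the $L^2$ norm of the input on unit time intervals are eventually bounded independently of $k$. An exponentially growing gain therefore gives exact pose tracking at any prescribed exponential rate, with the same bounds. The main analytical step shows that the acceleration of the body is locally square integrable at positive times along every collision-free weak solution.

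## I. Introduction

Continuous time-invariant feedback cannot globally stabilize the attitude of a rigid body [1]. Hybrid feedback avoids this obstruction, for instance by switching within a synergistic family of potential functions [2]. Wang and Tayebi [3] replaced the family by one potential that depends on a scalar variable with flows and jumps. Their mechanism does not need a compact configuration space, and it gives global tracking on $SE(3)$. Later work addresses obstacle avoidance [4], input saturation [5] and marine vehicles with parametric hydrodynamic models [6].

These results concern finite-dimensional plants. An immersed body, however, interacts with its own wake, which is neither measured nor described by finitely many parameters. The hydrodynamic force cannot simply be treated as a bounded disturbance. It depends on the past of the closed loop, and in three dimensions it is not known to be bounded, since the flow may develop singularities.

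For the coupled fluid–body equations, weak solutions exist up to the first collision [7], [8]. The closest feedback result known to us is due to Takahashi, Tucsnak and Weiss [9]. For small initial velocities, they steer the center of a ball to a fixed point using a spring and a damper with a switching anchor. Roy and Takahashi [10] prove a local counterpart for a compressible fluid. Local controllability is known when the control acts on the fluid [11]. We know of no earlier feedback theorem for this system that covers the full pose, moving references and large flows.

*Contributions:* We prove global results for a fully actuated body in a bounded container, both with smooth boundary, using the reset mechanism of [3].

1. Any collision-free pose can be stabilized from its entire connected component and from every finite-energy flow, without collision and even without velocity measurements (Theorem 1).
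2. Any reference with bounded velocity and acceleration in a compact part of that component is eventually tracked with pose error $O(1/k)$, provided the gains are large enough (Theorem 2). The Reynolds number is unrestricted, and the eventual mean-square input is bounded independently of $k$. Exact tracking follows when $k\to\infty$.
3. Along collision-free weak solutions, the body obeys a Newton law with added mass whose remainder is locally square integrable in time (Theorem 3). This estimate replaces the unavailable pointwise bound on the hydrodynamic force.

*Organization:* Sections II and III give the notation and the model. Sections IV–VI present the feedback and the closed-loop results. Section VII states the hydrodynamic estimates, and Section VIII provides the potential function. All proofs are in the Appendix.

## II. Preliminaries

### A. Notations and Definitions

A pose $X=(R,p)\in SE(3)$ is identified with its homogeneous $4\times4$ matrix and acts by $Xy=Ry+p$. A twist $\xi=(\omega,v)\in\mathbb R^6$ defines $\xi^\wedge\in\mathfrak{se}(3)$ and the rigid field $r_\xi(y)=\omega\times y+v$. We write $(\mathrm{Ad}_X\xi)^\wedge=X\xi^\wedge X^{-1}$. Gradients on $SE(3)$ are left-trivialized:
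$$\nabla_XV\cdot\xi=\tfrac{d}{ds}V(Xe^{s\xi^\wedge})\big|_{s=0}.$$
The symmetric gradient of a vector field is denoted by $\nabla^s$.

The container $\Omega\subset\mathbb R^3$ is a bounded domain, and the body $B$ is the closure of a bounded domain. Both boundaries are $C^\infty$. Let $\mathcal Q$ be a connected component of the open set $\{X:XB\subset\Omega\}$. The fluid occupies $\Omega_X=\Omega\setminus XB$.

Let $H_X$ be the space of fields $u\in L^2(\Omega;\mathbb R^3)$ whose extension by zero is divergence free and which satisfy $u(Xy)=R\,r_\xi(y)$ on $B$ for some $\xi$. We call $\xi=\xi[u]$ the twist of $u$, and set $V_X=H_X\cap H^1_0$.

Let $d$ be the distance to $B$, and let $\gamma:[0,\infty)\to[0,1]$ be a smooth cutoff equal to one near zero. The *lift* of $\zeta=(\omega,v)$ is
$$a_{X,\zeta}(x)=R\,\ell_\zeta(X^{-1}x),\qquad \ell_\zeta=\operatorname{curl}\Big(\tfrac12\gamma(d)\big(v\times y-|y|^2\omega\big)\Big).\tag{1}$$
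One has $\ell_\zeta=r_\zeta$ near $B$. If the support of $\gamma$ is small enough, then $a_{X,\zeta}$ is a smooth, compactly supported element of $V_X$ with twist $\zeta$, for all $X$ in a given compact subset of $\mathcal Q$.

For $X=X_0e^{\zeta^\wedge}$ close to $X_0$, let $\Psi_X$ be the time-one flow of $a_{X_0,\zeta}$. It preserves volume, depends smoothly on $X$, equals $XX_0^{-1}$ near $X_0B$, and is the identity near $\partial\Omega$. Its push-forward $\Lambda_X$ maps $H_{X_0}$ onto $H_X$ and $V_{X_0}$ onto $V_X$, preserving twists.

### B. Hybrid Systems Framework

As in [12], a solution may flow while it is in a closed flow set and may jump when it is in a closed jump set. Only the controller variable $\theta$ will jump, and two jumps cannot occur at the same instant. We therefore parameterize solutions by ordinary time. A solution on $[0,T)$ has finitely many jumps on each compact subinterval. It is *complete* if $T=\infty$.

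## III. Problem Formulation

The fluid has density one and viscosity $\nu>0$, and it adheres to the wall and to the body. The body has a measurable density $\rho_B$ lying between two positive constants. Its inertia matrix is defined by $\xi^\top\mathbb I\xi=\int_B\rho_B|r_\xi|^2$. The input is a body-frame wrench $f\in\mathbb R^6$.

Let $u$ be the velocity field of the fluid and the body together, and let $\rho$ be the corresponding density. Set
$$E=\tfrac12\int_\Omega\rho|u|^2,\qquad D=\|\nabla u\|_{L^2(\Omega)}.$$
We use the usual weak form of the Navier–Stokes and Newton–Euler equations [7], [8].

**Definition 1.** A *Leray–Hopf solution* on $[0,T)$, with locally bounded input $f$, consists of a locally Lipschitz curve $X$ in $\mathcal Q$ and a field $u\in L^2_{loc}([0,T);H^1_0)$, weakly continuous in $L^2$, with the following properties.

- One has $u(t)\in H_{X(t)}$ and $\dot X=X\xi^\wedge$, where $\xi=\xi[u]$.
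- For every $\varphi\in H^1_{loc}(L^2)\cap L^\infty_{loc}(H^1_0)$ with $\varphi(t)\in V_{X(t)}$,
$$\frac{d}{dt}\int_\Omega\rho u\cdot\varphi=\int_\Omega\rho u\cdot(\partial_t+u\cdot\nabla)\varphi-2\nu\int_\Omega\nabla^su:\nabla^s\varphi+f\cdot\xi[\varphi].\tag{2}$$
- For $s=0$ and almost every $s>0$, and for all $t\ge s$,
$$E(t)+\nu\int_s^tD^2\le E(s)+\int_s^tf\cdot\xi .\tag{3}$$

Neither uniqueness nor further regularity is assumed. Positivity of $\mathbb I$ and Poincaré's inequality give
$$|\xi|^2\le CE,\qquad E\le CD^2.\tag{4}$$

By (3), $E$ agrees almost everywhere with the sum of an absolutely continuous function and a nonincreasing one. Differential inequalities involving $E$ are understood in the sense of measures, so the usual comparison arguments apply. The resulting upper bounds on $E$ hold at every time by weak continuity.

Fix a compact set $\mathcal K\subset\mathcal Q$ and $m\ge0$. A reference is a curve with Lipschitz twist $\xi_r$ such that
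$$\dot X_r=X_r\xi_r^\wedge,\qquad X_r(t)\in\mathcal K,\qquad|\xi_r|\le m,\qquad|\dot\xi_r|\le m.\tag{5}$$
The objective is to bring $X_e=X_r^{-1}X$ to $I_4$, or arbitrarily close to it, from all $X(0)\in\mathcal Q$ and $u(0)\in H_{X(0)}$. Poses outside $\mathcal Q$ cannot reach the reference without touching the wall.

## IV. Hybrid Mechanism on the Set of Collision-Free Poses

Let $U(X,Y,\theta)\ge0$ be smooth for $X\in\mathcal Q$, $Y$ near $\mathcal K$ and $\theta\in\mathbb R$. The argument $Y$ stands for the reference pose. Write
$$G=\nabla_XU,\qquad U_\theta=\partial_\theta U,\qquad|\nabla U|^2=|G|^2+U_\theta^2 .$$
Given a nonempty finite set $\Theta\subset\mathbb R$ and $\delta>0$, we follow [3] and define, on $\mathcal Q\times\mathcal K\times\mathbb R$,
$$\mu=U-\min_{\theta'\in\Theta}U(X,Y,\theta'),\qquad\mathcal F=\{\mu\le\delta\},\qquad\mathcal J=\{\mu\ge\delta\}.\tag{6}$$

**Assumption 1 (Basic Assumption).**

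(a) $U$ is proper on $\mathcal Q\times\mathcal K\times\mathbb R$ and vanishes exactly on $\mathcal A_o=\{X=Y,\ \theta=0\}$. Near $\mathcal A_o$ it equals $\frac12\|I_4-Y^{-1}X\|_F^2+\frac12\theta^2$.

(b) $U$ does not depend on $Y$ when $X$ is outside some compact set $\mathcal Q_0\subset\mathcal Q$.

(c) The variable $\theta$ is bounded on $\mathcal F$, and $|\nabla U|>0$ on $\mathcal F\setminus\mathcal A_o$.

Section VIII shows that this assumption can always be met. The minimum in (a) is nondegenerate. Hence, for each compact $\mathcal Q'\subset\mathcal Q$, there are $c',C'>0$ such that
$$c'U\le|\nabla U|^2\le C'U\quad\text{on }\mathcal F\cap\{X\in\mathcal Q'\}.\tag{7}$$

**Remark 1.** If the body has room for a full turn about some axis, then $\mathcal Q$ is not simply connected. Any proper smooth potential on $\mathcal Q$ with a nondegenerate minimum then has another critical point. The body at rest there, in a still fluid, is an undesired equilibrium of the smooth gradient feedback. Condition (c) places such points outside the flow set.

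## V. Hybrid Feedback Design

Fix $\chi\in C_c^\infty(\mathcal Q;[0,1])$ equal to one near $\mathcal K$, and enlarge $\mathcal Q_0$ to contain its support. Define
$$\xi_e=\xi-\chi(X)\,\mathrm{Ad}_{X_e}^{-1}\xi_r .$$
With $U$ evaluated at $(X,X_r,\theta)$, consider the feedback
$$\begin{aligned}&f=-k(\xi_e+\kappa G),\qquad\dot\theta=-\kappa U_\theta&&\text{on }\mathcal F,\\&\theta^+\in\arg\min\nolimits_{\theta'\in\Theta}U(X,X_r,\theta')&&\text{on }\mathcal J.\end{aligned}\tag{8}$$
Here $\kappa>0$ is constant. The gain $k:[0,\infty)\to(0,\infty)$ is locally Lipschitz and satisfies
$$0\le\dot k\le\lambda k\tag{9}$$
for some $\lambda\ge0$. Constant gains correspond to $\lambda=0$.

The law (8) has the structure of the $SE(3)$ controller of [3], without its model-based feedforward. Assumption 1 is in force in this section and the next.

**Proposition 1.** For every $X(0)\in\mathcal Q$, $u(0)\in H_{X(0)}$ and $\theta(0)\in\mathbb R$, the closed loop has a Leray–Hopf solution. Every solution extends to a complete one, and every complete solution satisfies
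$$\inf_{t\ge0}\operatorname{dist}(X(t)B,\partial\Omega)>0.$$

*Proof.* See Appendix A.

**Theorem 1.** Let the reference be constant, and let $k,\kappa>0$ be any constants. Set $W=E/k+\kappa U$. For every $M>0$ there is $c_M>0$ such that every solution with $W(0)\le M$ has at most $M/(\kappa\delta)$ jumps and satisfies
$$W(t)\le4e^{-c_Mt}\,W(0).\tag{10}$$
For constant references and gains, this statement and Proposition 1 also hold for the velocity-free law $f=-k\kappa G$.

*Proof.* See Appendix B.

The main result concerns moving references.

**Theorem 2.** There is $\kappa_*>0$, depending only on $(\mathcal K,U,\Theta,\delta,\chi)$, with the following property. Let $\kappa>\kappa_*(m+\lambda)$. Then there are $k_*,C>0$ such that, for every reference (5), every gain (9) with $\sup_tk(t)>k_*$, and every complete solution, there is a time $T$ after which no jump occurs and
$$\|I_4-X_e(t)\|_F+|\theta(t)|\le\frac{C}{k(t)},\qquad|\xi_e(t)|\le\frac{C}{\sqrt{k(t)}},\tag{11}$$
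$$E(t)+\int_t^{t+1}\big(|f|^2+|\dot\xi|^2+k^2|\xi_e|^2+D^2\big)\le C.\tag{12}$$
The constants $k_*$ and $C$ depend on the plant, on the design data above and on $(m,\lambda,\kappa)$. They do not depend on $k(\cdot)$, the particular reference, the initial state or the solution.

*Proof.* See Appendix C.

**Remark 2.** The choice $k(t)=e^{\lambda t}$ with $\lambda>0$ gives exact pose tracking at the rate $\lambda$, and the design uses neither $\nu$ nor $\rho_B$. The gain is unbounded, but the input is bounded in the sense of (12). We do not claim a pointwise input bound that is uniform in $k$.

**Remark 3.** For constant $k>k_*$, the order $1/k$ is sharp for (8). Let $\langle\cdot\rangle$ denote the upper long-time root-mean-square value. Inequalities (3) and (4) give $\langle\xi\rangle\le C\langle f\rangle$. After time $T$ one has $\chi(X)=1$ and $|G|\le C\sqrt U$, so
$$\langle\xi_r\rangle\le Ck\,\big\langle|\xi_e|+\sqrt U\big\rangle .$$
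Thus the combined pose and velocity error is at least of order $1/k$ whenever $\langle\xi_r\rangle>0$.

## VI. Hybrid Feedback With an Adaptive Gain

The threshold $k_*$ depends on the fluid. The dead-zone adaptation of Ilchmann and Ryan [13] removes the need to know it.

**Corollary 1.** Let $\epsilon\ge0$ and $\kappa>\kappa_*(m+1)$. Complete (8) with
$$\dot k=\min\big\{1,\ \max\{0,\ \|I_4-X_e\|_F-\epsilon\}\big\},\qquad k(0)\ge1.\tag{13}$$
Then Proposition 1 holds, and every complete solution satisfies
$$\limsup_{t\to\infty}\|I_4-X_e\|_F\le\epsilon,\qquad\sup_{t\ge0}\Big(E(t)+\int_t^{t+1}|f|^2\Big)<\infty .$$
If $\epsilon>0$, then $k$ and $f$ are bounded.

*Proof.* See Appendix D.

## VII. Estimates of the Hydrodynamic Wrench

The two results of this section hold for arbitrary inputs. The first uses Hopf's classical cutoff [14], [15].

**Lemma 1.** Let $\mathcal Q'\subset\mathcal Q$ be compact and let $\varepsilon>0$. There is $C>0$ such that, along any Leray–Hopf solution staying in $\mathcal Q'$, some locally absolutely continuous function $P(t)\in\mathbb R^6$ satisfies
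$$|P|\le C\sqrt E,\qquad|\dot P-f|\le\varepsilon D^2+C(1+|\xi|)D.\tag{14}$$

*Proof.* See Appendix E.

The vector $P$ mixes the momentum of the body with that of the nearby fluid. The next result separates the two.

For $\alpha\in\mathbb R^6$, let $\Phi_\alpha$ be the Kirchhoff potential. It is harmonic in $\Omega_X$, and its normal derivative is zero on $\partial\Omega$ and equals the normal velocity of the twist $\alpha$ on the body. The inertia with added mass is the symmetric matrix $\mathbb M(X)\ge\mathbb I$ given by
$$\alpha^\top\mathbb M(X)\alpha=\alpha^\top\mathbb I\alpha+\int_{\Omega_X}|\nabla\Phi_\alpha|^2 .$$

**Theorem 3.** Let $J$ be a compact time interval of length three and let $\eta\in C_c^\infty(\operatorname{int}J)$. Suppose that a Leray–Hopf solution stays in a compact set $\mathcal Q'\subset\mathcal Q$ on $J$, and that $\sup_JE+\int_JD^2\le A$. Then $\eta\xi\in H^1(\mathbb R)$ and
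$$\big\|\mathbb M(X)(\eta\xi)'-\eta f\big\|_{L^2}\le C\big(1+\|(\eta\xi)'\|_{L^2}^{1/2}\big),\tag{15}$$
where $C$ depends only on the plant, $\mathcal Q'$, $A$ and $\|\eta\|_{C^1}$.

*Proof.* See Appendix F.

**Remark 4.** In a fixed domain, maximal regularity gives time integrability of the stress for exponents below two [16]. Theorem 3 reaches the exponent two for the net wrench on a moving body. The sublinear term in (15) reflects the Basset history force. Alternating potential flows and boundary layers, as the proof does, is a classical device of boundary-layer theory. The exponent two comes from the weighted estimate (28) of the convective term.

## VIII. Construction of the Potential Function

**Proposition 2.** For every $\Omega$, $B$ and $\mathcal Q$ as in Section II and every nonempty compact $\mathcal K\subset\mathcal Q$, there exist $U$, $\Theta$ and $\delta$ satisfying Assumption 1.

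*Proof.* See Appendix G.

**Remark 5.** The construction uses only the geometry. It combines a barrier at collisions, as in navigation functions [17], with local modifications in the spirit of patchy Lyapunov functions [18]. In this particular potential, $\theta$ essentially selects a member of a non-central synergistic family [2]. The closed-loop results hold for any potential satisfying Assumption 1.

## IX. Conclusion

A finite-dimensional hybrid feedback gives global, collision-free pose control of a fully actuated body in a bounded three-dimensional Navier–Stokes fluid. Constant references are reached exponentially with any fixed positive gains. Moving references satisfying (5) are tracked to order $1/k$ with large fixed gains, and exactly with a growing gain, while the mean-square input stays bounded. No regularity of the flow is assumed.

The constants may be very large at small viscosity. Unbounded fluid domains, measurement noise and exact tracking of moving references with bounded gains are not treated here.

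## Appendix

Constants $c,C>0$ may change from line to line. In Appendices A–C they do not depend on $k(\cdot)$, the particular reference or the solution, unless they carry the subscript $M$. Appendices E–G do not use Appendices A–D.

### A. Proof of Proposition 1

*A priori bound.* Let $W=E/k+\kappa U$. Let $\iota(t)$ be the indicator of $\{X(t)\in\mathcal Q_0\}$ if $m>0$, and let $\iota=0$ if $m=0$. Along flows,
$$\dot U=G\cdot\xi-\kappa U_\theta^2+\nabla_YU\cdot\xi_r,\qquad|\xi-\xi_e|+|\nabla_YU\cdot\xi_r|\le C\iota .$$
By (3), (8) and $\dot k\ge0$,
$$\dot W\le-\frac\nu kD^2-\frac12|\xi|^2-\kappa^2U_\theta^2+C_1\iota,\qquad W^+\le W-\kappa\delta.\tag{16}$$

The function $U$ is bounded on $\mathcal F\cap\{X\in\mathcal Q_0\}$. By (4), there is therefore $M_0>0$, independent of $k$ and of the solution, such that along flows
$$X\in\mathcal Q_0\ \text{ and }\ W\ge M_0\quad\Longrightarrow\quad\frac{\nu}{2k}D^2\ge C_1+2.\tag{17}$$
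It follows that
$$W(t)\le\max\{W(0),M_0\}.\tag{18}$$
Since $U$ is proper, $X$ stays in a compact subset of $\mathcal Q$. This gives the distance bound.

*Local existence.* Start from $(X_0,u_0,\theta_0)$ and perform a jump if $\mu\ge\delta$. Then $\mu<\delta$, so it suffices to solve the flow equations for a short time.

Choose linearly independent smooth fields $e_1,e_2,\dots$ whose span is dense in $V_{X_0}$ and in $H_{X_0}$. One can take six lifts, followed by compactly supported divergence-free fields in $\Omega_{X_0}$ [15, Ch. I]. Seek
$$u_n=\sum_{j\le n}c_j(t)\Lambda_{X_n}e_j,\qquad\dot X_n=X_n\,\xi[u_n]^\wedge,$$
satisfying the flow equations in (8), and (2) for $\varphi=\Lambda_{X_n}e_j$, $j\le n$. The initial field is the $L^2(\rho)$ projection of $u_0$. The Gram matrix is positive definite and smooth in $X_n$, so this is an ordinary differential equation, locally Lipschitz in the state.

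By linearity, (2) holds for $\varphi=u_n$. The density is transported by $u_n$, so this gives (3) with equality. Locally $|f|\le C(k)(1+\sqrt E)$. Hence, on an interval independent of $n$, the pair $(X_n,\theta_n)$ is uniformly Lipschitz and close to its initial value, and $u_n$ is bounded in $L^\infty L^2\cap L^2H^1$.

For fixed $j$, the functions $\int\rho_nu_n\cdot\Lambda_{X_n}e_j$ are equicontinuous by (2). Along a subsequence, $(X_n,\theta_n)$ therefore converges uniformly, and $u_n(t)\rightharpoonup u(t)$ for every $t$, with $u$ weakly continuous. In particular, the twists converge pointwise and $u_n(t)\to u(t)$ in $H^{-1}$. The inequality $\|w\|_{L^2}^2\le\|w\|_{H^1_0}\|w\|_{H^{-1}}$ then gives strong convergence in $L^2L^2$.

We can thus pass to the limit in (2) and (8). Lower semicontinuity gives (3) from the initial time and from almost every later time. General test fields are obtained by pulling back with $\Lambda_X^{-1}$ and approximating in $H^1L^2\cap L^4H^1$. This topology suffices because $\|u\|_{L^4}^2\in L^{4/3}$ in time.

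*Continuation.* Consider a solution on $[0,T)$ with $T<\infty$. By (18) and (3), the quantities $E$, $f$ and $\int D^2$ are bounded. Thus $\mu$ is uniformly Lipschitz along flows. It must rise from $0$ to $\delta$ between two jumps, so there are finitely many jumps.

Consequently $(X,\theta)$ has a limit at $T$. Testing (2) with the fields $\Lambda_Xe_j$ based at $X(T)$ shows that $u$ has a weak limit in $H_{X(T)}$, and (3) holds up to $T$. Restarting at $T$ preserves (2) and (3). Hence maximal solutions, which exist by Zorn's lemma, are complete. ∎

### B. Proof of Theorem 1

We construct a strict Lyapunov function for general $m$ and $\lambda$, since it is needed again in Appendix C. Suppose that $W\le M$ along the solution, and start after the possible jump at $t=0$. Constants with the subscript $M$ may depend on $M$ and $k(0)$.

The pose stays in a compact set determined by $M$. Take $P$ from Lemma 1 for this set, with $\varepsilon=1$, and put $I=G\cdot P/k$. By (7),
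$$|I|\le C_MW,\qquad|G|\le C_M,\qquad|\dot G|\le C_M(|\xi|+|U_\theta|+\iota).$$
Along flows,
$$\dot I=-\frac{\dot k}{k^2}G\cdot P+\frac1k\dot G\cdot P+\frac1kG\cdot(\dot P-f)-G\cdot(\xi_e+\kappa G).$$
Using (4), (9), (14) and Young's inequality, we obtain
$$\dot I\le-\frac\kappa2|G|^2+C_M\Big(\frac{D^2}{k}+|\xi|^2+U_\theta^2+\iota\Big).$$

Let $\widetilde W=W+\varepsilon_MI$ with $\varepsilon_M>0$ small. Then $W/2\le\widetilde W\le2W$. A jump changes $I$ by at most $2C_MM$ and lowers $W$ by at least $\kappa\delta$, so it lowers $\widetilde W$. By (16),
$$\dot{\widetilde W}\le-\frac{\nu}{2k}D^2-c_M|\nabla U|^2+(C_1+1)\iota.\tag{19}$$

For a constant reference take $m=0$, so that $\iota=0$. Then (16) gives $W\le W(0)$ and the bound on the number of jumps. Inequalities (4), (7) and (19) give $\dot{\widetilde W}\le-c_M\widetilde W$, which implies (10).

For the velocity-free law, the term $-\frac12|\xi|^2$ disappears from (16), and $-G\cdot\xi_e$ disappears from $\dot I$. Since $k$ is constant, every remaining term $|\xi|^2$ is controlled by $D^2/k$ through (4). The rest of Appendices A and B is unchanged. ∎

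### C. Proof of Theorem 2

*Step 1: The kinematic inequality.* Choose $\epsilon_0\in(0,\delta)$ so small that, on $\{U\le\epsilon_0\}$, the local formula of Assumption 1(a) holds and $\chi=1$. Since $\mu\le U$, no jump is possible on this set. On it, $|\nabla U|^2\ge c_0U$ for some $c_0>0$.

Let $\sigma=\xi_e+\kappa G$, so that $f=-k\sigma$. Along flows,
$$\dot U=G\cdot\sigma-\kappa|\nabla U|^2+\Xi,\qquad\Xi=\chi\,G\cdot\mathrm{Ad}_{X_e}^{-1}\xi_r+\nabla_YU\cdot\xi_r .$$
The term $\Xi$ vanishes for $X\notin\mathcal Q_0$. It also vanishes for $U<\epsilon_0$, where $U$ depends only on $(X_e,\theta)$ and $\dot X_e=X_e\xi_e^\wedge$.

The remaining part of $\mathcal F$ is compact, and $|\nabla U|>0$ on it. Hence $|\Xi|\le C_0m|\nabla U|^2$, with $C_0$ depending only on the design data. Set $\kappa_*=\max\{4C_0,4/c_0\}$. For $\kappa>\kappa_*(m+\lambda)$,
$$\dot U\le-\frac\kappa2|\nabla U|^2+\frac1\kappa|\sigma|^2.\tag{20}$$

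*Step 2: A first bound independent of the initial state.* Apply (19) with $M=\max\{W(0),M_0\}$. Suppose that $\widetilde W\ge2M_0$, so that $W\ge M_0$. If $X\in\mathcal Q_0$, then (17) gives $\dot{\widetilde W}\le-1$. Otherwise $\iota=0$, and (4) and (7) give $\dot{\widetilde W}\le-c_MM_0$.

Thus $\widetilde W$ reaches $[0,2M_0]$ and stays there. After a finite time,
$$U\le4M_0/\kappa,\qquad E\le4M_0k,\qquad k\ge k_*,\tag{21}$$
where $k_*\ge1$ will be fixed below. From now on, the pose lies in a compact set that is independent of $k$ and of the solution.

*Step 3: An energy bound independent of the gain.* Let
$$\zeta=\xi-\sigma=\chi\,\mathrm{Ad}_{X_e}^{-1}\xi_r-\kappa G.$$
By (21), $|\zeta|\le C_2$, and $|\dot\zeta|\le C(1+|\sigma|)$ along flows. Take $P$ from Lemma 1 with $\varepsilon=\nu/(4C_2)$, and define
$$\mathcal H=E-\zeta\cdot P+C_3,$$
with $C_3$ so large that $E/2\le\mathcal H\le2E+2C_3$. By (3), (4) and (14),
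$$\dot{\mathcal H}\le-\nu D^2+f\cdot\sigma+|\zeta||\dot P-f|+|\dot\zeta||P|\le-\tfrac{3\nu}4D^2-k|\sigma|^2+C(1+|\sigma|)D .$$
For $k_*$ large, this gives
$$\dot{\mathcal H}\le-\frac\nu2D^2-\frac k2|\sigma|^2+C.\tag{22}$$

Put $\mathcal L=\mathcal H/k+\kappa U/2$. The terms in $|\sigma|^2$ coming from (20) and (22) cancel. With (4), (7) and $\dot k\ge0$, we obtain
$$\dot{\mathcal L}\le-c\mathcal L+C/k_* .$$
At a jump, $P$ is continuous and $\zeta$ changes by at most $2C_2$. By (21),
$$\mathcal L^+-\mathcal L\le\frac{C\sqrt E}{k}-\frac{\kappa\delta}2\le\frac{C}{\sqrt{k_*}}-\frac{\kappa\delta}2,$$
which is negative for $k_*$ large. Hence $\limsup\mathcal L\le C/k_*$.

Enlarging $k_*$ once more, we get $U<\epsilon_0$ for all large times, so the jumps stop. Then (22) gives $\dot{\mathcal H}\le-c\mathcal H+C$. Integrating (22) as well, we find that for all large $t$,
$$E(t)+\int_{t-1}^{t+2}\big(D^2+k|\sigma|^2\big)\le C.\tag{23}$$

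*Step 4: The input.* Let $\eta$ be a translate of a fixed cutoff, supported in $(t-1,t+2)$ and equal to one on $[t,t+1]$. Set $y=\eta\sigma$. By (23), $\eta\zeta$ is uniformly Lipschitz. Theorem 3 gives $y\in H^1$ and
$$\|\mathbb M\dot y+ky\|_{L^2}\le C\big(1+\|\dot y\|_{L^2}^{1/2}\big).$$
By (9) and (23),
$$\int ky\cdot\dot y=-\frac12\int\dot k|y|^2\ge-C.$$
Pairing $\mathbb M\dot y+ky$ with $\dot y$ and using $\mathbb M\ge\mathbb I$ yields
$$c\|\dot y\|_{L^2}^2\le C\big(1+\|\dot y\|_{L^2}^{3/2}\big).$$
Thus $\|\dot y\|_{L^2}\le C$, and then $\|ky\|_{L^2}\le C$. These are the bounds on $\dot\xi$ and $f$ in (12). Since $k$ is nondecreasing, we also have
$$|\sigma(t)|^2\le2\int_t^{t+2}|y||\dot y|\le\frac{C}{k(t)} .$$

*Step 5: The errors.* By (9) and (20),
$$\frac d{dt}(k^2U)\le-\Big(\frac{c_0\kappa}2-2\lambda\Big)k^2U+\frac{|f|^2}\kappa .$$
The coefficient in parentheses is positive, and $\int_t^{t+1}|f|^2\le C$. Hence $k^2U\le C$ for all large $t$. Finally, $\xi_e=\sigma-\kappa G$ and $|G|\le C\sqrt U$. This proves (11) and the rest of (12). ∎

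### D. Proof of Corollary 1

Equation (13) adds a Lipschitz equation to the Galerkin system and implies (9) with $\lambda=1$. Appendix A therefore applies. Along any given solution, Theorem 2 can be used with the resulting function $k(\cdot)$.

If $k$ is unbounded, the claims follow from (11) and (12). This case is impossible for $\epsilon>0$, because (11) would force $\dot k=0$ for all large times.

If $k$ is bounded, then (18) bounds $E$ and $f$. Thus $X_e$ is Lipschitz, and $\dot k$ is uniformly continuous and integrable. Barbalat's lemma gives $\dot k\to0$, which is the claimed error bound. ∎

### E. Proof of Lemma 1

For small $\varepsilon'>0$, choose $\gamma$ in (1) with support in $[0,\varepsilon']$ and $|\gamma'(d)|\le\varepsilon'/d$. This is possible because $1/d$ is not integrable at zero. Outside $B$, one then has $|\ell_\zeta|\le C\varepsilon'|\zeta|/d$, with $C$ independent of $\varepsilon'$.

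Define $P$ by $P\cdot\zeta=\int\rho u\cdot a_{X,\zeta}$. The first bound in (14) is immediate. Fix a unit vector $\zeta$ and use $a=a_{X,\zeta}$ in (2). Since $|\partial_ta|\le C_{\varepsilon'}|\xi|$, the time-derivative and viscous terms are bounded by $C_{\varepsilon'}(1+|\xi|)D$.

On the body $\nabla^sa=0$, so
$$\Big|\int_\Omega\rho u\cdot(u\cdot\nabla a)\Big|=\Big|\int_\Omega a\cdot(u\cdot\nabla u)\Big|\le D\,\big\||a||u|\big\|_{L^2}.$$
The field $u-a_{X,\xi}$ vanishes on the body. Hardy's inequality applied to it gives
$$\big\||a||u|\big\|_{L^2}\le C\varepsilon'D+C_{\varepsilon'}|\xi| .$$
Choosing $C\varepsilon'\le\varepsilon$ proves (14). ∎

### F. Proof of Theorem 3

Extend $X$ by constants outside $J$. Its Lipschitz constant is controlled by $A$ and $\mathcal Q'$.

*Step 1: The work of the fluid stress.* Let $\Gamma=\partial B\sqcup\partial\Omega$. A *boundary datum* is a field $b:\Gamma\to\mathbb R^3$ with zero flux through each component of $\Gamma$. It represents the boundary values $R\,b(X^{-1}x)$ on the body and $b$ on the wall. For time-dependent data, write
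$$|b|_{s,N}=\|b\|_{H^s(\mathbb R;H^N(\Gamma))}.$$
All data below have $|b|_{1,N}<\infty$ for every $N$. Define
$$S(b)=\int_J\int_{\Omega_{X(t)}}u\cdot(\partial_t+u\cdot\nabla)(\eta\varphi)-2\nu\eta\,\nabla^su:\nabla^s\varphi .$$
Here $\varphi$ is any divergence-free extension of $b$ to the fluid with $\varphi\in L^\infty H^1$ and $\partial_t\varphi\in L^2L^2$. The difference of two such extensions, extended by zero, is a test field with zero twist. By (2), $S$ is therefore well defined and linear.

Fix collars of width $h_0$ on the fluid side of $\Gamma$, using the body frame near $\partial B$. Take $h_0$ so small that they are disjoint and lie in the fluid for all $X\in\mathcal Q'$. Data with zero flux have a bounded linear divergence-free $H^1$ extension supported in these collars [15, Ch. I]. Using this extension and $\|u\|_{L^4}^2\le CD^2$, we obtain
$$|S(b)|\le C|b|_{1,1}.\tag{24}$$

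Let $\alpha\in C_c^\infty(\mathbb R;\mathbb R^6)$. Let $b_0$ equal $r_\alpha$ on $\partial B$ and zero on $\partial\Omega$. On the body, the material derivative of $Rr_\alpha$ is $R(r_{\dot\alpha}+\omega\times r_\alpha)$. Testing (2) with $\eta a_{X,\alpha}$ gives
$$\int\eta\,\big(\xi^\top\mathbb I\dot\alpha+f\cdot\alpha\big)+S(b_0)=O(\|\alpha\|_{L^2}).\tag{25}$$
Estimate (24) costs a full time derivative. The next two steps provide better extensions.

*Step 2: Potential extensions.* Let $N_Xb$ be the harmonic function on $\Omega_X$ whose normal derivative is the normal component of $b$, with zero mean on each component of $\Omega_X$. Let $\Pi_Xb$ be the boundary datum of $\nabla N_Xb$. Then $b-\Pi_Xb$ is tangential.

Pulling back by $\Psi_X$ gives an elliptic Neumann problem on a fixed domain, with coefficients that are smooth in $X$. Its solution operator is bounded from $H^N(\Gamma)$ to $H^{N+3/2}$ and is smooth in $X$. In particular, $\Pi_X$ is bounded on $H^N(\Gamma)$ for $N\ge1$ and is smooth in $X$. Moreover, $\varphi=\nabla N_Xb$ satisfies
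$$\|\varphi\|_{C^1}+\|\partial_t\varphi-\nabla N_X\dot b\|_{L^2}\le C\|b(t)\|_{H^3}.$$

By the divergence theorem, $\int_{\Omega_X}u\cdot\nabla N_X\dot b$ depends on $u$ only through its normal trace. It therefore equals $\xi\cdot A_X\dot b$, where $A_X$ is a bounded linear map into $\mathbb R^6$ that is smooth in $X$. Green's formula gives $A_Xb_0=(\mathbb M-\mathbb I)\alpha$. We conclude that
$$S(\Pi_Xb)=\int\eta\,\xi\cdot A_X\dot b+O(|b|_{0,3}).\tag{26}$$

*Step 3: Boundary-layer extensions.* Let $g$ be a tangential datum. In the collars, let $d$ be the distance to $\Gamma$ and let $n=\nabla d$. Extend $g$ constantly along normals, and put $Z=\gamma(d)\,g\times n$ for a cutoff $\gamma$ that is supported in $[0,h_0)$ and equals one near zero.

Denote the Fourier transform in time by a hat, with frequency $\tau$. Define $z$ by
$$\nu z^2=1-i\tau,\qquad\operatorname{Re}z>0.$$
Then $\operatorname{Re}z\ge|z|/\sqrt2$ and $|z|=\nu^{-1/2}(1+\tau^2)^{1/4}$. Set
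$$\hat\psi=-\operatorname{curl}\big(z^{-1}e^{-zd}\hat Z\big)=e^{-zd}\big(n\times\hat Z-z^{-1}\operatorname{curl}\hat Z\big).$$

The field $\psi$ is real and divergence free. It belongs to $H^1L^2\cap H^{3/4}H^1\cap L^2H^2$, so it is an admissible extension. Its trace is $g-Lg$, where
$$\widehat{Lg}=z^{-1}\operatorname{curl}\hat Z\big|_\Gamma,\qquad|Lg|_{s+1/2,N-1}\le C|g|_{s,N}.$$
Being the trace of a curl, $Lg$ has zero flux through each component.

One has $i\tau+\nu\Delta=1+\nu(\Delta-z^2)$, so the terms of order $z^2$ cancel when this operator acts on $\hat\psi$. On the surface $\{d=h\}$, identified with $\Gamma$, it follows that
$$|z|\|\hat\psi\|_{L^2}+\|\nabla\hat\psi\|_{H^2}+\|(i\tau+\nu\Delta)\hat\psi\|_{L^2}\le C|z|e^{-|z|h/\sqrt2}\|\hat g\|_{H^4}.\tag{27}$$

Near the body, let $r=r_\xi$ and $w(y)=R^\top u(Xy)-r(y)$. Near the wall, take $r=0$, $\omega=0$ and $w=u$. In both cases $w$ is divergence free and vanishes on $\Gamma$. In the collars, $\|w\|_{L^2}^2\le CE$ and $\|\nabla w\|_{L^2}\le CD$.

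Apart from the term containing $\dot\eta$, the integrand of $S$ is $\eta$ times
$$(w+r)\cdot(\partial_t\psi+\omega\times\psi+w\cdot\nabla\psi)-2\nu\nabla^sw:\nabla^s\psi .$$
Integrate by parts in the viscous term and in $r\cdot(w\cdot\nabla\psi)$. There are no boundary terms, and we obtain
$$S(g-Lg)=\int\eta\Big[\xi\cdot\dot q+\int w\cdot(\partial_t+\nu\Delta)\psi+\int w\cdot(w\cdot\nabla\psi)\Big]dt+O(|g|_{0,4}).$$
Here $q=q[g]\in\mathbb R^6$ is defined by $q\cdot\zeta=\int r_\zeta\cdot\psi$, the integral being taken over the collar of $\partial B$. Integrating (27) in $h$ gives $\|q\|_{H^{s+1/2}}\le C|g|_{s,4}$.

For the linear term, (27) gives $\|d\,(\partial_t+\nu\Delta)\psi\|_{L^2L^2}\le C|g|_{0,4}$. Hardy's inequality gives $\|w/d\|_{L^2}\le CD$. This term is therefore $O(|g|_{0,4})$.

For the convective term, set
$$e(h,t)=\int_{\{d=h\}}|w|^2,\qquad\beta(h,t)=\sup_{\{d=h\}}|\nabla\psi| .$$
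Since $w$ vanishes on $\Gamma$, one has $e(h,t)\le ChD(t)^2$. Also $\int e\,dh\le CE$. Hence
$$\int_0^{h_0}\frac{e^2}{h}\,dh\le CED^2 .$$
The embedding $H^2(\Gamma)\subset L^\infty(\Gamma)$, Plancherel's theorem and (27) give
$$\iint h\beta^2\,dh\,dt\le C\int\|\hat g\|_{H^4}^2\int_0^\infty h|z|^2e^{-\sqrt2|z|h}\,dh\,d\tau\le C|g|_{0,4}^2 .$$
By the Cauchy–Schwarz inequality,
$$\int_J\int|w|^2|\nabla\psi|\le\iint e\beta\,dh\,dt\le C\Big(\int_JED^2\Big)^{1/2}|g|_{0,4}.\tag{28}$$
We have proved that
$$S(g-Lg)=\int\eta\,\xi\cdot\dot q[g]+O(|g|_{0,4}).\tag{29}$$

*Step 4: Two rounds of correction.* For $j=0,1$, put $g_j=b_j-\Pi_Xb_j$ and $b_{j+1}=Lg_j$. Then
$$b_0=\Pi_Xb_0+(g_0-Lg_0)+\Pi_Xb_1+(g_1-Lg_1)+b_2 .$$

Multiplication by a bounded Lipschitz operator-valued function of time is bounded on $H^s$ for $0\le s\le1$, by interpolation. This applies to $\Pi_X$, $A_X$ and $\mathbb M(X)^{\pm1}$. Each application of $L$ gains half a time derivative, and $b_0$ is smooth on $\Gamma$. Therefore
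$$|b_2|_{1,1}\le C\|\alpha\|_{L^2}.$$
For the same reasons, $q_*=q[g_0]+q[g_1]+A_Xb_1$ satisfies
$$\|q_*\|_{H^{s+1/2}}\le C\|\alpha\|_{H^s},\qquad s\in\{0,\tfrac12\}.\tag{30}$$

Note that $A_X\dot b_1-(A_Xb_1)'$ is bounded in $L^2$ by $C\|\alpha\|_{L^2}$. Inserting (24), (26) and (29) into (25) gives
$$\Big|\int\eta\,\big(\xi^\top\mathbb M\dot\alpha+f\cdot\alpha\big)+\int\eta\,\xi\cdot\dot q_*\Big|\le C\|\alpha\|_{L^2}.\tag{31}$$

First use (30) with $s=\frac12$. Since $\eta\xi$ and $\eta f$ are in $L^2$, inequality (31) shows that $(\eta\mathbb M\xi)'\in H^{-1/2}$. Hence $\eta\xi\in H^{1/2}$.

Now use (30) with $s=0$. It gives
$$\|(\eta\mathbb M\xi)'-\eta f\|_{L^2}\le C\big(1+\|\eta\xi\|_{H^{1/2}}\big).$$
Thus $\eta\xi\in H^1$. Finally, $\dot{\mathbb M}$ and $\xi$ are bounded, and $\|\eta\xi\|_{H^{1/2}}^2\le\|\eta\xi\|_{L^2}\|\eta\xi\|_{H^1}$. This proves (15). ∎

### G. Proof of Proposition 2

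*The base function.* Let $F:\mathcal Q\to[1,\infty)$ be a proper Morse function. Such a function exists on every manifold [19, §6]. Let $\chi_0$ be a cutoff on $SE(3)$ that equals one near $I_4$ and has very small support. Set
$$V_0(X,Y)=\tfrac12\chi_0(Y^{-1}X)\|I_4-Y^{-1}X\|_F^2+\big(1-\chi_0(Y^{-1}X)\big)F(X).$$
Then $V_0\le F$, and $V_0$ vanishes only for $X=Y$. For some $F_0>\max_{\mathcal K}F$, one has $V_0=F$ wherever $F>F_0$.

*Wells.* Let $X_*\ne Z$ lie in a relatively compact open set $O\subset\mathcal Q$ diffeomorphic to $\mathbb R^6$. Thickening an embedded arc from $X_*$ to $Z$ gives such a set. Choose a diffeomorphism $\phi:O\to\mathbb R^6$ with $\phi(Z)=0$ and $|\phi(X_*)|=1$.

Given $\alpha>0$, choose a smooth function $h$ with
$$h'>0,\qquad h(0)=\alpha,\qquad h(1)=2\alpha,\qquad h(2)>1+\sup_OF.$$
Let $\chi_1\in C_c^\infty(O;[0,1])$ equal one on $\{|\phi|^2\le2\}$. Define the *well*
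$$V(X,Y)=\chi_1(X)\big[V_0(Z,Y)+h(|\phi(X)|^2)\big]+(1-\chi_1(X))(F(X)+1).$$

In $\{|\phi|^2<2\}$, its only critical point in $X$ is $Z$, where $V=V_0+\alpha$. Everywhere else, $V\ge F+1$. Thus $V\ge V_0+\min\{\alpha,1\}$ at every critical point. Also,
$$V(X_*,Y)=V_0(Z,Y)+2\alpha.\tag{32}$$

*Critical points near the wall.* Let $X_i$ be the critical points of $F$ with $F(X_i)>F_0+5$. There may be infinitely many, but only finitely many lie in each sublevel set. Following a path toward $\mathcal K$, join $X_i$ within $\{F>F(X_i)-5\}$ to a point $Z_i$ with $F(Z_i)<F(X_i)-3$.

These paths form a locally finite family. Since $\dim\mathcal Q=6$, general position makes them disjoint embedded arcs. Thicken them to disjoint, locally finite sets $O_i$.

Let $V_1$ be the well with $\alpha=1$ on each $O_i$, and $F+1$ elsewhere. It is positive, proper and independent of $Y$. By (32), $V_1(X_i)<V_0(X_i,Y)-1$.

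*The remaining critical points.* Consider the pairs $(X_*,Y_*)\in\mathcal Q\times\mathcal K$ with
$$X_*\ne Y_*,\qquad\nabla_XV_0(X_*,Y_*)=0,\qquad F(X_*)\le F_0+5.$$
They form a compact set, because the minimum at $X=Y$ is nondegenerate.

For each such pair, take a well with $Z=Y_*$ and $\alpha=V_0(X_*,Y_*)/4$. By (32), $V<V_0-\alpha$ near that pair. Finitely many of these wells, say $V_2,\dots,V_N$, cover all the pairs in this way.

Let $\delta_0$ be the minimum of $1$ and their values of $\alpha$. At every critical point $X$ of every $V_j(\cdot,Y)$, except when $j=0$ and $X=Y$, we now have
$$V_j\ge\min_iV_i+\delta_0.\tag{33}$$

*The potential.* Let $\Theta=\{0,\dots,N\}$ and $I_j=[j-\frac14,j+\frac14]$. Choose a smooth partition of unity $(\pi_j)_{j\in\Theta}$ on $\mathbb R$ with $\pi_j=1$ on $I_j$. Choose a smooth proper function $\beta$ that equals $\frac12(\theta-j)^2$ on $I_j$ and is at least $1/32$ elsewhere. Set
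$$U=\sum_{j\in\Theta}\pi_j(\theta)V_j(X,Y)+\beta(\theta),\qquad0<\delta<\min\{\delta_0,1/32\}.$$

Conditions (a) and (b) follow from the construction. Since $\mu\ge\beta$, on $\mathcal F$ the variable $\theta$ lies in the interior of some $I_j$. A critical point of $U$ there has $\theta=j$ and $\nabla_XV_j=0$. Unless it belongs to $\mathcal A_o$, inequality (33) gives $\mu>\delta$, a contradiction. This proves (c). ∎

## References

[1] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Systems Control Lett.*, 2000.

[2] C. G. Mayhew and A. R. Teel, "Synergistic hybrid feedback for global rigid-body attitude tracking on SO(3)," *IEEE Trans. Autom. Control*, 2013.

[3] M. Wang and A. Tayebi, "Hybrid feedback for global tracking on matrix Lie groups SO(3) and SE(3)," arXiv:2012.12470.

[4] M. Wang and A. Tayebi, "Hybrid feedback for affine nonlinear systems with application to global obstacle avoidance," arXiv:2305.04104.

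[5] L. Martins, C. Cardeira and P. Oliveira, "Robust global position and heading tracking on SE(3) via saturated hybrid feedback," arXiv:2603.18069.

[6] E. A. Basso, H. M. Schmidt-Didlaukies, K. Y. Pettersen and A. J. Sørensen, "Global asymptotic tracking for marine vehicles using adaptive hybrid feedback," *IEEE Trans. Autom. Control*, 2023.

[7] C. Conca, J. San Martín and M. Tucsnak, "Existence of solutions for the equations modelling the motion of a rigid body in a viscous fluid," *Comm. Partial Differential Equations*, 2000.

[8] M. D. Gunzburger, H.-C. Lee and G. A. Seregin, "Global existence of weak solutions for viscous incompressible flows around a moving rigid body in three dimensions," *J. Math. Fluid Mech.*, 2000.

[9] T. Takahashi, M. Tucsnak and G. Weiss, "Stabilization of a fluid–rigid body system," *J. Differential Equations*, 2015.

[10] A. Roy and T. Takahashi, "Stabilization of a rigid body moving in a compressible viscous fluid," arXiv:1910.07304.

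[11] M. Boulakia and S. Guerrero, "Local null controllability of a fluid–solid interaction problem in dimension 3," *J. Eur. Math. Soc.*, 2013.

[12] R. Goebel, R. G. Sanfelice and A. R. Teel, *Hybrid Dynamical Systems*. Princeton University Press, 2012.

[13] A. Ilchmann and E. P. Ryan, "Universal λ-tracking for nonlinearly-perturbed systems in the presence of noise," *Automatica*, 1994.

[14] E. Hopf, "Ein allgemeiner Endlichkeitssatz der Hydrodynamik," *Math. Ann.*, 1941.

[15] R. Temam, *Navier–Stokes Equations: Theory and Numerical Analysis*. North-Holland, 1977.

[16] H. Sohr and W. von Wahl, "On the regularity of the pressure of weak solutions of Navier–Stokes equations," *Arch. Math.*, 1986.

[17] E. Rimon and D. E. Koditschek, "Exact robot navigation using artificial potential functions," *IEEE Trans. Robot. Autom.*, 1992.

[18] R. Goebel, C. Prieur and A. R. Teel, "Smooth patchy control Lyapunov functions," *Automatica*, 2009.

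[19] J. Milnor, *Morse Theory*. Princeton University Press, 1963.
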